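\documentclass[12pt]{article}
\usepackage{amsmath}

\def\tr{\mathop{\rm tr}}
\def\Tr{\mathop{\rm Tr}}
\def\sech{\mathop{\rm sech}\nolimits}

\begin{document}
\title{An Exact Critical Point in the Binary-Correlation Series of the
Dilute $k$-Body Random-Interaction Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The binary-correlation series of the unitary $k$-body random-interaction
model, with $m$ fermions in $\ell$ levels, has a Borel transform $F(y)$.
For $k=1$, and to leading order in $1/\ell$, Srednicki found a pole of
$F$ on the positive real axis. We ask what the exact $F$ does when the
particles interact. For every fixed $k$, in the dilute limit
$m\to\infty$, $\ell/m\to\infty$, we prove that $F$ passes from
vanishing to exponentially large values at $y_c=m\ln^2(\ell/m)/\gamma_k$,
and we find its growth rate beyond this point. The constant $\gamma_k$ is
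obtained in closed form; $\gamma_2=2/9$ and $\gamma_3=1/\pi^2$.
Equivalently, we find the annealed free energy of the nonhermitian version
of the model, in the same limit, on both sides of a first-order transition.
\end{abstract}

\newpage

\section{Introduction}

In an examination of the work of Benet, Rupp, and Weidenm\"uller
\cite{brw} on spectral statistics, Srednicki \cite{sred} was led to
study high orders of the binary correlation method \cite{mf}.
The model in question has $m$ fermions in $\ell$ levels, with hamiltonian
\begin{equation}
H=\sum_{\substack{j_1<\ldots<j_k\\ i_1<\ldots<i_k}}
V_{j_1\ldots j_k,i_1\ldots i_k}\,
a^\dagger_{j_1}\ldots a^\dagger_{j_k}a_{i_k}\ldots a_{i_1}\ .
\label{h}
\end{equation}
The matrix $V$ is drawn from the Gaussian unitary ensemble, and its
entries have mean square $v_0^2$, where
$v_0^{-2}=\binom mk\binom{\ell-m+k}{k}$.
We write $D=\binom\ell m$ for the dimension of the $m$-particle space,
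and $\tr=D^{-1}\Tr$ for the normalized trace on it.
Let $T_n$ be the part of the ensemble average
$\overline{\tr(H^n)\tr(H^n)}$ in which every Wick contraction joins one
trace to the other. The binary correlation method expresses the two-point
function of the resolvent as an integral over the Borel transform
\begin{equation}
F(y)=\sum_{n=1}^\infty\frac{y^n}{(n!)^2}\,T_n\ .
\label{f}
\end{equation}

For $k=1$, Srednicki computed each $T_n$ to leading order in $1/\ell$ at
fixed filling fraction $f=m/\ell$. A numerical study of the resulting
series revealed a pole at $y=\ell/\lambda$, with $\lambda$ depending on
$f$; see also the review \cite{bw}. This raises a question. Does the
exact $F(y)$ have a critical point on the positive axis, and if so, where
is it when the particles interact?

The question also has a thermodynamic meaning. Let $\mathcal H$ be given
by eq.~(\ref{h}), but with all entries of $V$ independent centered complex
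Gaussians of mean square $v_0^2$. Contractions within a trace then vanish,
so that
\begin{equation}
T_n=\overline{|\tr\mathcal H^n|^2}\ ,\qquad
1+F(\beta^2)=\overline{|\tr e^{-\beta\mathcal H}|^2}\ .
\label{nh}
\end{equation}
Thus $1+F$ is the annealed partition function of a nonhermitian
Sachdev--Ye--Kitaev (SYK) model together with its complex conjugate.

Majorana versions of this system have been studied in connection with
Euclidean wormholes \cite{gg}. Garc\'\i a-Garc\'\i a, Jia, Rosa, and
Verbaarschot \cite{gjrv} argued, assuming universal eigenvalue
correlations, that there is a first-order transition at a temperature set
by the radius of the spectrum. They supported this with numerical work on
the quartic model. The quadratic Majorana model is treated in \cite{jrv}.
Rigorous results on the free energy and spectral edge are now available
for the hermitian Majorana model \cite{gpsz,bkm,he}, but they concern a
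single trace and do not determine eq.~(\ref{nh}). For products of two
traces in the model of eq.~(\ref{h}), Kota \cite{kota} has given formulas
up to total degree eight. We know of no proof of a sharp transition in
eq.~(\ref{nh}) for $k\ge2$, and of no closed form for its location.

In this paper we will obtain both in the dilute limit. Define
$\gamma_1=1$ and
\begin{equation}
\gamma_k=\frac{4}{(k+1)^2}
\left[\frac{\Gamma\bigl(\frac12+\frac1{k-1}\bigr)}
{\sqrt\pi\,\Gamma\bigl(1+\frac1{k-1}\bigr)}\right]^{k-1}
\qquad(k\ge2)\ ,
\label{gam}
\end{equation}
so that $\gamma_2=2/9$, $\gamma_3=1/\pi^2$, and $\gamma_k\sim1/k^2$ at
large $k$. Let
\begin{equation}
L=\ln(\ell/m)\ ,\qquad y_c=mL^2/\gamma_k\ .
\label{yc}
\end{equation}

\medskip\noindent{\bf Theorem.}
{\it Fix $k\ge1$ and $\nu>0$. Let $m\to\infty$ and $\ell/m\to\infty$, at
arbitrary relative rates. Then
\begin{align}
\sup_{|y|\le\nu^2y_c}|F(y)|&\to0 &&\text{if }\nu<1\ ,\label{below}\\
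\frac{\ln F(\nu^2y_c)}{mL}&\to2(\nu-1) &&\text{if }\nu>1\ .\label{above}
\end{align}
Moreover, $1+F$ has a complex zero at a distance $o(y_c)$ from $y_c$.}
\medskip

Since $\ln D=mL+O(m)$, and $F$ increases on the positive axis, it follows
that
\begin{equation}
\frac{\ln\overline{|\Tr e^{-\beta\mathcal H}|^2}}{2\ln D}
\to\max(1,\nu)\qquad\text{for }\beta=\nu\sqrt{y_c}\ .
\label{free}
\end{equation}
For two-body forces the transition is at $y_c=\frac92\,m\ln^2(\ell/m)$.
For $k=1$ we have $\ell/y_c=1/(fL^2)$. At the smallest filling examined in
\cite{sred}, where $L$ is only $6.9$, this is $21.0$, to be compared with
the fitted value $\lambda=17.4$.

In section~2 we relate $T_n$ to the number of ways of ordering the vertices
of a directed graph twice. In section~3 we prove eq.~(\ref{below}) and the
upper bound in eq.~(\ref{above}). In section~4 we prove the lower bound,
for which the fermion signs must be controlled. Section~5 contains some
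comments. The counting itself is done in the Appendix, where $\gamma_k$
emerges from a sharp growth bound for the wave equation with a
time-dependent potential.

\section{The cross contractions as a counting problem}

From now on we write $\gamma$ for $\gamma_k$, and
$(i)_k=i(i-1)\ldots(i-k+1)$. We also set
$\kappa=v_0^2(m\ell)^k/(k!)^2$, which tends to one in the limit of the
theorem.

Consider $n$ vertices $\alpha=1,\ldots,n$, each having $k$ {\it slots\/}
$(\alpha,1),\ldots,(\alpha,k)$. Given two maps $I$ and $J$ from slots to
levels, we attach to vertex $\alpha$ the operator
\begin{equation}
a^\dagger_{J(\alpha,1)}\ldots a^\dagger_{J(\alpha,k)}\,
a_{I(\alpha,k)}\ldots a_{I(\alpha,1)}\ .
\label{vert}
\end{equation}
An {\it ordering\/} is a permutation $\pi$ of the vertices, and we call
$\pi(\alpha)$ the time of $\alpha$. Let $X_\pi$ be the product of the
operators (\ref{vert}), with earlier times to the right. Its trace is real,
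and Wick's theorem gives
\begin{equation}
T_n=\frac{\kappa^n}{(m\ell)^{kn}\,n!}
\sum_{I,J}\Bigl(\sum_\pi\tr X_\pi\Bigr)^{2}\ .
\label{tn}
\end{equation}
The square is at most $n!\sum_\pi\tr(X_\pi^\dagger X_\pi)$. For a single
vertex, the sum of $X^\dagger X$ over labels is $(k!)^2v_0^{-2}$ times the
identity. Hence
\begin{equation}
0\le T_n\le n!\ ,
\label{triv}
\end{equation}
and eq.~(\ref{f}) converges for all $y$.

By a {\it graph\/} we mean a permutation $P$ of the $kn$ slots, pictured as
an edge from each slot $z$ to $Pz$. An edge is {\it forward\/} in the
ordering $\pi$ if it ends at a strictly later time than it starts, and
{\it backward\/} otherwise. Let $b_\pi(P)$ be the number of backward edges;
we omit the subscript when $\pi$ is the identity. The edges that leave the
latest vertex are backward, so $b_\pi(P)\ge k$.

In the occupation-number basis, a diagonal element of $X_\pi$ is $0$ or
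$\pm1$. It vanishes unless, for each level, the creation and annihilation
operators alternate and are equal in number. If they do, let $P$ join each
creation operator to the next annihilation operator of the same level, in
cyclic time order. Then $J=I\circ P$. There is one backward edge for each
level whose earliest operator annihilates it, and these levels must be
occupied in the basis state. The fraction of states with $b$ given levels
occupied is $(m)_b/(\ell)_b\le f^b$. Therefore
\begin{equation}
|\tr X_\pi|\le\sum_{P:\ J=I\circ P,\ b_\pi(P)\le m}f^{\,b_\pi(P)}\ .
\end{equation}
We use this for both factors of the square in eq.~(\ref{tn}), and rename
the vertices so that the first ordering is the identity. The number of maps
$I$ with $I\circ P=I\circ Q$ is $\ell^{kn-|QP^{-1}|}$, where $|R|$ is $kn$
minus the number of cycles of $R$. Thus
\begin{equation}
T_n\le\Bigl(\frac{\kappa}{m^k}\Bigr)^{n}\sum_{2j=2k}^{2m}f^{2j}\,W_{n,j}\ ,
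\qquad
W_{n,j}=\!\!\sum_{\substack{\pi,P,Q\\ b(P)+b_\pi(Q)=2j}}\!\!
\ell^{-|QP^{-1}|}\ ,
\label{tw}
\end{equation}
where $j$ takes integer and half-integer values.

A rough bound on $W_{n,j}$ follows from three facts. The first is the
Eulerian-type identity
\begin{equation}
\sum_Px^{b(P)}=(1-x)^{kn+1}\sum_{i=0}^\infty[(i)_k]^n\,x^i\ .
\label{euler}
\end{equation}
To prove it, apply Wick's theorem to $(c^{\dagger k}c^k)^n$ for one boson
mode in the state $(1-x)x^{c^\dagger c}$. A forward contraction gives
$1/(1-x)$ and a backward one gives $x/(1-x)$. Dividing eq.~(\ref{euler}) by
$(1-x)^{kn+1}$ and comparing coefficients, we see that at most $b^{kn}$
graphs have $b(P)=b$.

Second, for a given $Q$, at most $\binom{kn}{b'}(b')^n$ orderings have
$b_\pi(Q)=b'$. To see this, choose the backward edges, declare them open,
and list the vertices in time order. Each vertex closes its $k$ incoming
edges, which must be open, and then opens its $k$ outgoing edges. There are
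always $b'$ open edges, and so at most $b'$ choices for the next vertex.

Third, $\sum_Rt^{|R|}=\prod_{i<kn}(1+it)\le(1+knt)^{kn}$ for $t\ge0$.
Summing over $\pi$, $Q$, and $P$ in turn, we get, for $kn\le\ell$,
\begin{equation}
W_{n,j}\le\Bigl(1+\frac{kn}{\ell}\Bigr)^{kn}
\sum_{b+b'=2j}\binom{kn}{b'}(b^kb')^n\le(Cj^{k+1})^n\ ,
\label{rough}
\end{equation}
with $C=2^{3k+1}$. Taking $t=1/(kn)$ shows in the same way that the terms
with $|QP^{-1}|\ge s$ contribute at most
\begin{equation}
(kn/\ell)^s\,(Cj^{k+1})^n\ .
\label{defect}
\end{equation}

To locate $y_c$ we must replace $C$ by the correct constant. Given $\pi$,
define a {\it chain\/} to be a sequence of one or more slots along which
both $\alpha$ and $\pi(\alpha)$ strictly increase. Its {\it length\/} is the
increase of $\alpha+\pi(\alpha)$ from its first slot to its last. The
following two statements, in which $\ell$ and $m$ no longer appear, are
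proved in the Appendix.

\medskip\noindent{\bf Upper count.}
{\it Let $k\ge2$ and $\eta>0$, and let $j$ and $d=n/j$ both be sufficiently
large. Consider the pairs $(\pi,P)$ for which $P$ can be cut into chains of
total length at most $2jn$ by deleting at most $nd^{-1/3}$ edges. Their
number is at most $[(1+\eta)\gamma j^{k+1}]^n$.}

\medskip\noindent{\bf Lower count.}
{\it Let $k\ge1$, let $j\to\infty$ through integers, and let $d\to\infty$.
There are integers $n\sim jd$ such that at least
$(\gamma j^{k+1})^ne^{-o(n)}$ pairs $(\pi,P)$ on $n$ vertices have
$b(P)\le j$ and $b_\pi(P)\le j$.}

\section{The upper bound}

Fix $\nu>0$ and $0<\eta<1$, and set $y=\nu^2y_c$. By eq.~(\ref{triv}), the
terms of $F(y)$ with $n>6y$ sum to $o(1)$. The remaining terms have
$n/\ell=O(fL^2)\to0$. We claim that there is a constant $K$ such that, once
$m$ and $L$ are large enough,
\begin{equation}
W_{n,j}\le e^{Kj}\bigl[(1+\eta)^2\gamma\,j^2m^{k-1}\bigr]^n
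\qquad\text{for all }n\le6y,\ j\le m\ .
\label{w}
\end{equation}

For $k=1$ this follows from the first inequality in eq.~(\ref{rough}),
because $bb'\le j^2$ and
$\sum_{b'\le2j}\binom n{b'}\le\eta^{-2j}(1+\eta)^n$.

For $k\ge2$, choose $\delta>0$ with $C\delta^{k-1}\le\gamma$. Then
eq.~(\ref{rough}) implies eq.~(\ref{w}) when $j\le\delta m$. It also does
so when $d=n/j$ is below any given constant $d_0$, provided
$K\ge d_0\ln(C/\gamma)$.

There remains the case $j>\delta m$ and $d\ge d_0$, in which $d=O(L^2)$.
Set $s=2(n/L)\ln(C/\gamma)$. Since $kn/\ell\le e^{-L/2}$ for large $L$,
eq.~(\ref{defect}) bounds the terms with $|QP^{-1}|\ge s$ by
$(\gamma j^{k+1})^n$. In each of the other terms, $P$ and $Q$ differ on at
most $2s$ slots. We delete those edges of $P$, together with the edges that
are backward in either ordering. The number deleted is at most
\begin{equation}
2j+2s=n\,[\,2/d+O(d^{-1/2})\,]\le nd^{-1/3}\ ,
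\end{equation}
if $d_0$ is large enough.

What is left is a set of chains common to $P$ and $Q$. The time increments
of all the edges of a graph sum to zero, so its forward increments sum to
at most $n$ times its number of backward edges. The total length of the
chains is therefore at most $n[b(P)+b_\pi(Q)]=2jn$. The upper count now
applies to $(\pi,P)$, and the sum over $Q$ costs a factor of at most
$(1+kn/\ell)^{kn}=e^{o(n)}$. Since $j^{k+1}\le j^2m^{k-1}$, eq.~(\ref{w})
follows.

We insert eq.~(\ref{w}) into eq.~(\ref{tw}), and use
$\sum_nx^{2n}/(n!)^2\le e^{2x}$ for $x\ge0$, to get
\begin{equation}
F(y)\le o(1)+\sum_{2j=2k}^{2m}
\exp\Bigl\{2jL\Bigl[\sqrt\kappa\,(1+\eta)\nu-1+\frac{K}{2L}\Bigr]\Bigr\}\ .
\label{fup}
\end{equation}
If $\nu<1$, we take $\eta$ small, and the sum tends to zero. As the
coefficients of $F$ are nonnegative, this proves eq.~(\ref{below}). If
$\nu>1$, the largest term has $j=m$, and letting $\eta\to0$ gives the upper
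bound in eq.~(\ref{above}).

\section{The lower bound}

Now let $\nu>1$ and $y=\nu^2y_c$. Since eq.~(\ref{tn}) is a sum of squares,
we may keep only the labels for which $I$ is one-to-one and $J=I\circ P$
for some graph $P$. There are $(\ell)_{kn}$ of these for each $P$, and they
determine $P$.

For such labels, each level that appears has one $a$ and one $a^\dagger$.
If these two anticommuted, as all other pairs do, then $X_\pi$ would not
depend on $\pi$, because the operators (\ref{vert}) are even. It could be
written as $\pm\prod_ia_ia_i^\dagger$. Keeping the actual order within each
pair instead, we get the same expression with $a_ia_i^\dagger$ replaced by
$-a_i^\dagger a_i$ on the backward edges. Hence
\begin{equation}
\Tr X_\pi=\pm(-1)^{b_\pi(P)}\binom{\ell-kn}{m-b_\pi(P)}\ ,
\end{equation}
where the first sign is independent of $\pi$.

Let $N_b(P)$ be the number of orderings with $b_\pi(P)=b$, and let
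$\mathcal N_P(x)=\sum_bN_b(P)(-x)^b$. Writing $[x^m]$ for the coefficient of
$x^m$, we have, for $n=o(\ell)$,
\begin{equation}
T_n\ge\frac{e^{-o(n)}}{m^{kn}D^2\,n!}
\sum_P\Bigl([x^m]\,(1+x)^{\ell-kn}\,\mathcal N_P(x)\Bigr)^2\ .
\label{tlow}
\end{equation}
The coefficient is an alternating sum, and we must rule out cancellation.
We first do so for some particle number $r$ smaller than $m$. We then
supply the missing $m-r$ particles by adding vertices.

Take $n\sim\nu mL$ as given by the lower count with $j=m-k$. Note that
$m=o(n)$. For a function $Z$ of graphs on $n$ vertices, let
$\|Z\|^2=\sum_PZ(P)^2/n!$, and put $\Xi=(\gamma m^{k+1})^{n/2}$. The lower
count says that
\begin{equation}
\Bigl\|\sum_{b\le m-k}N_b\Bigr\|\ge\Xi\,e^{-o(n)}\ .
\label{nlow}
\end{equation}
On the other hand, the terms of $W_{n,b}$ with $Q=P$ show that
$\|N_b\|^2\le W_{n,b}$. Since $\eta$ is arbitrary in eq.~(\ref{w}), we have,
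uniformly for $b\le m$,
\begin{equation}
\|N_b\|\le\Xi\,(b/m)^ne^{o(n)}\le\Xi\,e^{-\nu L(m-b)+o(n)}\ .
\label{nup}
\end{equation}

Define $Z_r(P)=[x^r]\,(1+x)^{\ell+1-kn}\,\mathcal N_P(x)$. For $i\le m$, the
coefficient of $x^i$ in $(1+x)^{\pm(\ell+1-kn)}$ has modulus at most
$\ell^i/i!\le e^{m+iL}$. Expressing $Z_r$ in terms of the $N_b$, and using
eq.~(\ref{nup}) and $\nu>1$, we find
\begin{equation}
\|Z_r\|\le\Xi\,e^{-\nu L(m-r)+o(n)}\qquad\text{for all }r\le m\ .
\end{equation}
Expressing the $N_b$ in terms of the $Z_r$, and using eq.~(\ref{nlow}), we
find
\begin{equation}
\|Z_r\|\ge\Xi\,e^{-L(m-r)-o(n)}\qquad\text{for some }r\le m-k\ .
\end{equation}
These are compatible only if $L(m-r)=o(n)$. For this value of $r$,
\begin{equation}
\|Z_r\|\ge\Xi\,e^{-o(n)}\ .
\label{zr}
\end{equation}

Next we apply eq.~(\ref{tlow}) with $n+g$ vertices, where $1\le g\le m$. We
keep only the disjoint unions of a graph $P$ on the first $n$ vertices and
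a graph $P'$ on the last $g$. For these,
$\mathcal N_{P\cup P'}=\binom{n+g}{g}\mathcal N_P\,\mathcal N_{P'}$.
Eq.~(\ref{euler}) performs the sum over $P'$ exactly:
\begin{equation}
\sum_{P'}[x^m]\,(1+x)^{\ell-k(n+g)}\,\mathcal N_{P\cup P'}(x)
=\frac{(n+g)!}{n!}\,m^{kg}\,Y_g(P)\ ,
\end{equation}
where
\begin{equation}
Y_g=\sum_{i=k}^m(-1)^i\,z_i^{\,g}\,Z_{m-i}\ ,\qquad z_i=(i)_k/m^k\ .
\label{yg}
\end{equation}
There are $(kg)!\le(km)^{kg}$ graphs $P'$, so the Cauchy--Schwarz inequality
yields
\begin{equation}
T_{n+g}\ge\frac{e^{-o(n)}}{m^{kn}D^2}\,\frac{(n+g)!}{n!}\,\|Y_g\|^2\ .
\label{tng}
\end{equation}

Eq.~(\ref{yg}) is a Vandermonde system, which we can solve for $Z_r$. The
nodes $0=z_{k-1}<z_k<\ldots<z_m\le1$ satisfy
$|z_i-z_{i'}|\ge(|i-i'|/m)^k$, and so
\begin{equation}
\prod_{i'\ne i}|z_i-z_{i'}|\ge
\Bigl[\frac{(i-k+1)!\,(m-i)!}{m^{m-k+1}}\Bigr]^k\ge e^{-O(m)}\ .
\end{equation}
Take the Lagrange polynomial that equals one at $z_{m-r}$ and vanishes at
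the other nodes. It has no constant term and its degree is at most $m$. Its
coefficients $c_g$ obey $\sum_g|c_g|\le e^{O(m)}$, and
$Z_r=\pm\sum_gc_gY_g$. By eq.~(\ref{zr}), some $g$ therefore has
$\|Y_g\|\ge\Xi\,e^{-o(n)}$.

We keep only the term of order $n+g$ in $F(y)$. Since $y\ge n+g$ for large
$L$, eq.~(\ref{tng}) gives
\begin{equation}
F(y)\ge e^{-o(n)}\,\frac{y^n\,\Xi^2}{(n!)^2m^{kn}D^2}
=e^{-o(n)}\,\frac{(\nu mL)^{2n}}{(n!)^2D^2}
=e^{2(\nu-1)mL-o(mL)}\ .
\end{equation}
This completes the proof of eq.~(\ref{above}).

The statement about zeros follows by the argument of Yang and Lee
\cite{yl}. Suppose that, along a subsequence, $1+F(wy_c)$ had no zero in
some fixed disk centered at $w=1$. The functions
$(mL)^{-1}\ln|1+F(wy_c)|$ would be harmonic in that disk. They are uniformly
bounded above by eq.~(\ref{fup}), and they tend to zero where $|w|<1$. By
Harnack's theorem, a further subsequence would converge to a harmonic
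function, which vanishes on an open set and hence everywhere in the disk.
This contradicts eq.~(\ref{above}).

\section{Conclusions}

In the dilute limit, the exact Borel transform has a critical point on the
positive axis for every fixed $k$. It is approached by zeros of $1+F$, and
it is the transition point of the nonhermitian model. No fixed order of the
series detects it: by eqs.~(\ref{tw}) and (\ref{w}), each individual term
tends to zero for $y=O(y_c)$. The growth above $y_c$ is already produced by
orders $n\sim\nu\ln D$.

Comparison of eq.~(\ref{free}) with the heuristic formula of \cite{gjrv}
suggests that the spectral radius of a typical $\mathcal H$ is
asymptotically $\sqrt{\gamma_km}$. We have not proved this. Below $y_c$,
eq.~(\ref{below}) does describe typical members of the ensemble, since
$F(\beta^2)$ is the variance of $\tr e^{-\beta\mathcal H}$; above $y_c$ we
control only the mean square. We have also not located the transition at
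fixed nonzero filling, where the fermion signs should affect the exponent.
Finally, our theorem makes no assertion about the local level statistics of
the hermitian model.

\section{Appendix}

We wish to prove the upper and lower counts of section~2. Until the last
paragraph we take $k\ge2$, and set
\begin{equation}
\epsilon=\frac1{k-1}\ ,\qquad p=1+\epsilon\ ,\qquad E=\frac{k+1}{2k}\ .
\end{equation}
The functions
\begin{equation}
\phi(x)=\sech^\epsilon(Ex/\epsilon)\ ,\qquad
\sigma(x)=kE^2\sech^2(Ex/\epsilon)
\end{equation}
satisfy $(E^2-\partial_x^2)\phi=\sigma\phi$. Let
\begin{equation}
A=\int_{-\infty}^{\infty}\sigma^p\,dx
=k^p\epsilon\,(2E)^{2p-1}\int_0^1[z(1-z)]^\epsilon\,dz\ .
\label{a}
\end{equation}
Evaluating the beta integral shows that eq.~(\ref{gam}) is equivalent to
\begin{equation}
\gamma=A^{1-k}/k\ .
\label{ga}
\end{equation}

\medskip\noindent{\it A growth bound.}
Let $U\ge0$ be bounded and measurable on $[0,t_1]\times[0,s_1]$, and let $u$
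solve $u(t,s)=1+\int_0^t\!\int_0^sUu$. This is the wave equation
$u_{ts}=Uu$ in light-cone coordinates. We claim that
\begin{equation}
\iint U^p\,dt\,ds\ \ge\
A\,\Bigl[\frac{\ln u(t_1,s_1)}{2E}\Bigr]^{2p-1}(t_1s_1)^{1-p}\ .
\label{goursat}
\end{equation}
The corresponding problem for a static potential, one that depends only on
$t-s$, is to find the deepest bound state at a given $L^p$ norm. It was
solved by Keller \cite{keller}, and $\sigma$ is his optimal potential. Here
we must allow an arbitrary dependence on $t$ and $s$.

By approximation we may take $U$ continuous and not identically zero. We
solve
\begin{equation}
\mu=\max(U-w_tw_s,\,0)\ ,\qquad w(t,s)=\int_0^t\!\!\int_0^s\mu\ .
\end{equation}
A solution exists because the right-hand side defines a contraction on the
continuous functions with $0\le\mu\le\sup U$, in the norm
$\sup e^{-\zeta(t+s)}|\mu|$ with $\zeta$ large. We have
$(e^w)_{ts}=(\mu+w_tw_s)e^w\ge Ue^w$, and iterating the integral equation
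gives $e^w\ge u$. In particular $w_1\equiv w(t_1,s_1)\ge\ln u(t_1,s_1)>0$.

Wherever $\mu>0$ we have $U=\mu+w_tw_s$. We apply the inequality of the
arithmetic and geometric means to $k-1$ copies of $\epsilon\mu$ and one copy
of $w_tw_s$. The result,
\begin{equation}
U^p\ge k^p\epsilon\,\mu\,(w_tw_s)^\epsilon\ ,
\label{amgm}
\end{equation}
holds trivially where $\mu=0$ as well.

Now regard $\mu/w_1$ as a probability density, and let $\xi=t_1w_t/w_1$ and
$\xi'=s_1w_s/w_1$. At fixed $t$ we have $\mu\,ds=dw_t$, and therefore
${\rm Prob}(\xi\le z)\le z$. The same is true of $\xi'$. Hence
\begin{equation}
{\rm Prob}(\xi>z,\ \xi'>z')\ge\max(1-z-z',\,0)\ .
\end{equation}
The right-hand side is the value attained when $\xi$ is uniform on $[0,1]$
and $\xi'=1-\xi$. Integrating against $d(z^\epsilon)\,d(z'^\epsilon)$, we see
that the mean of $(\xi\xi')^\epsilon$ is at least
$\int_0^1[z(1-z)]^\epsilon dz$. Integration of eq.~(\ref{amgm}), together
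with eq.~(\ref{a}), now gives eq.~(\ref{goursat}).

\medskip\noindent{\it The upper count.}
We let $j$ and $d=n/j$ tend to infinity in any manner. Fix $E'>E$. Choose
integers $M$ such that $h=kM/j$ tends to a small positive constant, to be
fixed below. Divide $1,\ldots,n$ into $B=O(d)$ consecutive blocks of size
$M$, the last possibly shorter. The blocks containing $\alpha$ and
$\pi(\alpha)$ place vertex $\alpha$ in a cell $c$ of a $B\times B$ array. Let
$n_c$ be the number of vertices in $c$, and define
\begin{equation}
U_c=(An_c/Mh)^{1/p}\ .
\label{uc}
\end{equation}

View $U$ as a step function on squares of side $h$, vanishing outside the
array. Each row and column holds at most $M$ vertices, so the integral of
$U^p$ along any horizontal or vertical line is at most $A$. On any
$t\times s$ rectangle we then have $\iint U^p\le A\sqrt{ts}$, and
eq.~(\ref{goursat}) gives
\begin{equation}
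\ln u\le2E\sqrt{ts}\le E(t+s)\ .
\end{equation}
The iteration series for $u$ dominates the sum of $\prod h^2U_c$ over
sequences of cells that increase strictly in both coordinates. In a
rectangle of $i\times i'$ cells, this sum (including the empty sequence) is
therefore at most $e^{Eh(i+i')}$.

Let $|c'-c|$ be the sum of the two coordinate differences, and define
matrices
\begin{align}
G_0(c,c')&=h^2U_{c'}\,e^{-E'h|c'-c|}
&&\text{if $c'>c$ in both coordinates,}\nonumber\\
G(c,c')&=h^2(U_{c'}+h)\,e^{-E'h|c'-c|}
&&\text{if $c'\ge c$ in both coordinates,}
\end{align}
with all other entries zero. Summation by parts shows that the row sums of
$\sum_{r\ge0}G_0^r$ are at most
\begin{equation}
(1-e^{-E'h})^2\sum_{i,i'\ge0}e^{-(E'-E)h(i+i')}
\le\Bigl(\frac{E'}{E'-E}\Bigr)^2\ .
\end{equation}
The row sums of $G-G_0$ are $O(h)$. This is immediate for the added term
$h$. For steps within one row or column, it follows from $U\le1+U^p$ and the
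bound on line integrals of $U^p$. We can thus fix $h$ so small that
$\sum_{r\ge0}G^r$ converges, with row sums at most $2[E'/(E'-E)]^2$,
whatever the table $(n_c)$ may be.

Suppose that $P$ is cut into $q\le nd^{-1/3}$ chains. A set of $q$ chains
can be closed into a graph in $q!$ ways, and can also be listed in $q!$
orders. It therefore suffices to count ordered lists of chains. Such a list
traces out $q$ weakly increasing sequences of cells, which visit each $c$
exactly $kn_c$ times. Their total displacement is at most
$\Lambda=\lfloor2jn/M\rfloor+2q$, and $h\Lambda=2kn+o(n)$.

We note that $B^{2q}$, $\binom{n+q}q$, and any constant to the power $q$ are
all $e^{o(n)}$, as is the number of values of $q$. Give each initial cell
the bounded weight $h^2(U_c+h)$, and each step the weight $G$. The total
weight of all lists of $q$ cell sequences is then at most $e^{o(n)}$. Each
list that we wish to count has weight at least
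$e^{-E'h\Lambda}\prod_c[h^2(U_c+h)]^{kn_c}$. Their number is therefore at
most
\begin{equation}
e^{2kE'n+o(n)}\prod_c\bigl[h^2(U_c+h)\bigr]^{-kn_c}\ .
\label{lists}
\end{equation}

Given $\pi$, slots can be assigned to the visits in at most
$\prod_c(kn_c)!$ ways. The number of orderings $\pi$ with the given table is
\begin{equation}
\frac{\prod_{\rm blocks}({\rm size}!)^2}{\prod_cn_c!}
\le e^{o(n)}\,\frac{(M/e)^{2n}}{\prod_cn_c!}\ .
\end{equation}
We multiply these three factors. Stirling's formula gives
$(kN)!/N!\le\sqrt k\,[k^k(N/e)^{k-1}]^N$ for $N\ge1$, and eq.~(\ref{uc})
gives $n_c^{k-1}=(Mh/A)^{k-1}U_c^k$. With $M/h=j/k$ and eq.~(\ref{ga}), the
number of pairs $(\pi,P)$ with the given table is at most
\begin{equation}
e^{o(n)}\bigl[\gamma j^{k+1}e^{2k(E'-E)}\bigr]^n
\prod_{c:\,n_c>0}\sqrt k\,\Bigl(\frac{U_c}{U_c+h}\Bigr)^{kn_c}\ .
\label{table}
\end{equation}

It remains to sum the last product over the tables that can occur. Let
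$\theta$ be the sum of one of its factors over $1\le n_c\le M$. Since
$U_c\le(A/h)^{1/p}$, the terms are dominated by a fixed geometric series.
Each term tends to zero as $M\to\infty$, and so $\theta\to0$.

To specify the set of occupied cells, we run through the chains in order
and mark the first visit to each cell. We record the $q$ initial cells and
the number of marks on each chain; there are at most
$B^{2q}\binom{n+q}{q}$ possibilities. We also record the displacement of
each mark from the preceding mark on its chain, or from the initial cell if
there is none. If $r$ cells are occupied, these displacements form $2r$
nonnegative integers with sum at most $\Lambda$. The sum over tables is thus
at most
\begin{equation}
e^{o(n)}\sum_{r\ge0}\binom{\Lambda+2r}{2r}\theta^r
\le e^{o(n)}\bigl(1-\sqrt\theta\,\bigr)^{-\Lambda-1}=e^{o(n)}\ ,
\end{equation}
since $\Lambda=O(n)$. As $E'$ can be arbitrarily close to $E$,
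eq.~(\ref{table}) proves the upper count.

\medskip\noindent{\it The lower count.}
Let $\omega(x,i,i')$ be a probability distribution with rational values and
finite support, on integers $x$ and $i,i'\ge1$. Suppose that $x$ and
$x+i-i'$ have the same distribution $\omega_1$. Then $i$ and $i'$ have a
common mean $\bar\imath$. Let $S$ and $S_1$ be the entropies of $\omega$ and
$\omega_1$.

Let $M$ be the largest multiple of the common denominator of $\omega$ with
$kM\bar\imath\le j$. Let $B=\lfloor jd/M\rfloor$ and $n=MB$, so that
$B\to\infty$ and $n\sim jd$. We number the blocks modulo $B$. For every $t$,
we put $M\omega_1(x)$ vertices in the cell $(t,t-x)$, and send
$kM\omega(x,i,i')$ edges from it to the cell $(t+i,t-x+i')$. Each cell then
emits and receives as many edges as it has slots.

For large $B$, an edge is backward exactly when it wraps around modulo $B$.
Hence $b(P)=b_\pi(P)=kM\bar\imath\le j$. The number of pairs $(\pi,P)$ of
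this kind is
\begin{equation}
\left[\frac{(M!)^2}{\prod_x(M\omega_1)!}\
\frac{\prod_x[(kM\omega_1)!]^2}{\prod_{x,i,i'}(kM\omega)!}\right]^{B}
=\Bigl[\frac{j^{k+1}}{k}\,e^{\Phi+o(1)}\Bigr]^n\ ,
\label{count}
\end{equation}
where
\begin{equation}
\Phi=kS-(2k-1)S_1-(k+1)(1+\ln\bar\imath)\ .
\label{phi}
\end{equation}

We will choose $\omega$ to approximate a continuous distribution. Let $x$
have density $\sigma^p/A$, which is proportional to $\sigma\phi^2$. Given
$x$, let the steps $t,s>0$ have density
\begin{equation}
e^{-E(t+s)}\,\sigma(x')\phi(x')/\phi(x)\ ,\qquad x'=x+t-s\ .
\label{step}
\end{equation}
The change of variables from $(t,s)$ to $x'$ and $\tau=\min(t,s)$ has unit
Jacobian, and $t+s=2\tau+|x-x'|$. The integral over $\tau$ gives
$e^{-E|x-x'|}/2E$, the Green's function of $E^2-\partial_x^2$. Hence
eq.~(\ref{step}) is normalized. The joint density of $(x,x',\tau)$ is
symmetric in $x$ and $x'$. Differentiating the Green's function with respect
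to $E$, we find the means
\begin{equation}
\langle t\rangle=\langle s\rangle
=E\,\frac{\int\phi^2\,dx}{\int\sigma\phi^2\,dx}=\frac{k+1}{2kE}=1\ .
\end{equation}

Let $\tilde S$ and $\tilde S_1$ be the differential entropies of $(x,t,s)$
and of $x$. Since $x$ and $x'$ have the same distribution,
\begin{equation}
\tilde S-\tilde S_1=2E-\langle\ln\sigma\rangle
=2E-(\ln A-\tilde S_1)/p\ ,
\end{equation}
and therefore
\begin{equation}
k\tilde S-(2k-1)\tilde S_1=k+1-(k-1)\ln A\ .
\label{ent}
\end{equation}

Now condition on $|x|,|x'|,\tau\le R$. For a small mesh $h$, round $x/h$,
$x'/h$, and $\tau/h$ up to integers $\hat x$, $\hat x'$, and $\hat\tau$.
Approximate the resulting probabilities by rationals, preserving the
symmetry between $\hat x$ and $\hat x'$. We take $\omega$ to be the
distribution of $\hat x$ and
\begin{equation}
i=\hat\tau+\max(\hat x'-\hat x,0)\ ,\qquad
i'=\hat\tau+\max(\hat x-\hat x',0)\ .
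\end{equation}
Let the rational approximation become exact, then let $h\to0$, and then
$R\to\infty$. In this limit $S+3\ln h\to\tilde S$,
$S_1+\ln h\to\tilde S_1$, and $h\bar\imath\to1$. The terms in $\ln h$ cancel
in eq.~(\ref{phi}), so eq.~(\ref{ent}) gives $\Phi\to-(k-1)\ln A$. By
eq.~(\ref{ga}), $e^\Phi/k\to\gamma$. The lower count follows from
eq.~(\ref{count}) if we let $\omega$ vary sufficiently slowly with $j$ and
$d$.

Finally, for $k=1$, we may take $d$ to be an integer and $n=jd$. Choose two
words of length $n$ in $j$ letters, each using every letter $d$ times. Let
$\pi$ send the position of the $r$th occurrence of each letter in the first
word to that of its $r$th occurrence in the second. Each letter defines a
chain. Closing the chains in any of the $j!$ possible ways gives a graph
with $b(P)\le j$ and $b_\pi(P)\le j$. A given pair $(\pi,P)$ arises at most
$j!\binom nj$ times, since the words can be recovered from the closing edges
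and the names of the letters. The number of pairs is therefore at least
\begin{equation}
\Bigl[\frac{n!}{(d!)^j}\Bigr]^2\Big/\binom nj=j^{2n}e^{-o(n)}\ ,
\end{equation}
which is the lower count with $\gamma_1=1$.

\end{document}
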